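# Empirical Chernoff and PAC-Bayes-Empirical-Bernstein Inequalities for Suprema

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Chernoff's bound for one average of $n$ i.i.d. variables remains true for a supremum of averages over any countable class, with $n-1$ in place of $n$, once a complexity term computed from splits of the sample is subtracted. Each function keeps its own moment generating function, and no boundedness or envelope condition is needed. No deterministic complexity term achieves this in general. For losses in $[0,1]$ we deduce a fully empirical inequality of Talagrand's type, in which the deviation term of each hypothesis involves its own empirical variance. It extends the PAC-Bayes-Empirical-Bernstein inequality from priors over hypotheses to priors over whole classes. We also bound the expected wealth of the best of many fair bets, each risking at most a fixed fraction of its capital, by an expected linear supremum with an optimal constant. This converts any uniform in-expectation bound for $[0,1]$ losses into an empirical Bernstein bound.

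## 1 Introduction

The deviations of the empirical loss of one hypothesis are well understood. Chernoff's method gives their exact exponential rate, and empirical Bernstein inequalities [2] replace the unknown variance by the observed one. Learning requires such statements for many hypotheses at once. There are two main ways to obtain them.

The first is PAC-Bayesian analysis. Tolstikhin and Seldin [1] used it to make the empirical Bernstein inequality uniform, and later work refined their bound [3, 4]. This route preserves the single-hypothesis inequality. Its complexity term, however, is a KL divergence, which ignores similarities between hypotheses and is infinite for a deterministic predictor under a continuous prior.

The second is Talagrand's inequality [5–7]. Its complexity term, the expected supremum, does account for similarities. But this route does not preserve the single-hypothesis inequality. It uses the largest true variance in the class, adds the expected supremum to that variance, and requires bounded functions or a well-behaved envelope. Neither the variance nor the expected supremum is observable.

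In this work we obtain the advantages of both routes. Our key result, Theorem 3, compares a supremum of i.i.d. averages with a *scalar* sum whose terms are members of the class, each chosen from past observations. The comparison holds for every nonnegative nondecreasing convex function, after an observable complexity term is subtracted. Consequently, exponential moment bounds for one observation become uniform bounds, at the price of that term and a single observation. For losses in $[0,1]$ this yields a fully empirical PAC-Bayes-Empirical-Bernstein inequality for suprema (Theorem 4).

The observable term is typically a constant factor larger than the expected supremum. A second, independent argument removes this factor when an in-expectation bound is available. It gives a product-measure counterpart of the McMullen–Vitale inequality for Gaussian processes (Theorem 5), and from it an empirical Bernstein bound with coefficient one on the expected complexity (Theorem 6).

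Section 2 fixes notation and reviews earlier work. Section 3 states the results and Section 4 proves them. Section 5 gives examples, including one showing that the complexity term in Theorem 3 has to be random.

## 2 Problem Setting and Background

### 2.1 Notations and Definitions

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be an i.i.d. sample with law $P$. For a real function $g$ we write $Pg$ for its mean, $P_ng$ for its sample average, and $P_Ig$ for its average over the points with indices in $I$. Index sets of suprema are countable. We also allow a real parameter on which everything depends continuously, since it can be restricted to the rationals. All functions are assumed jointly measurable.

A hypothesis $h$ has loss $\ell_h$. We write

$$L(h)=P\ell_h,\qquad L_n(h)=P_n\ell_h,\qquad V(h)=P(\ell_h-L(h))^2,\qquad \hat V(h)=P_n(\ell_h-L_n(h))^2 .$$

For a distribution $\rho$ over hypotheses, $L(G_\rho)=\mathbb E_\rho[L(h)]$ and $L_n(G_\rho)=\mathbb E_\rho[L_n(h)]$.

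The hypothesis space $\mathcal H$ is a disjoint union of classes $\mathcal H_\theta$, $\theta\in\Theta$, where $\Theta$ may be uncountable. The prior $\pi$ is a distribution on $\Theta$ that does not depend on $S$. A posterior $\rho$ on $\mathcal H$ induces a distribution $\bar\rho$ on $\Theta$. For fixed $c>1$ and $\delta\in(0,1)$ we put

$$C(\rho)=c\Big(\mathrm{KL}(\bar\rho\|\pi)+\ln\frac{\nu}{\delta}\Big),\qquad \nu=\Big\lceil\frac{\ln n}{\ln c}\Big\rceil+3 .$$

Singleton classes give the usual PAC-Bayesian setting. A single class gives the setting of Talagrand's inequality, where the KL term vanishes.

Finally, let $\psi(\lambda)=-\ln(1-\lambda)-\lambda$. For $\lambda\in[0,1)$ and $u\ge-1$,

$$\ln(1+\lambda u)\ge\lambda u-\psi(\lambda)u^2,\qquad \psi(\lambda)\le\frac{\lambda^2}{2(1-\lambda)}. \tag{1}$$

The first inequality is from Fan, Grama and Liu [27]. The second follows from the power series of $\psi$.

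### 2.2 PAC-Bayes-Empirical-Bernstein bound

The bound of [1] is obtained by controlling $\mathbb E_\rho[V(h)]$ through its empirical counterpart and inserting the result into a PAC-Bayesian Bernstein inequality. Jang et al. [4, Proposition 4] derived the following version in one step, by a betting argument.

**Theorem 1** ([4]). *Let the losses lie in $[0,1]$ and let the classes be singletons. Put $\varepsilon=\frac1n\big(\mathrm{KL}(\rho\|\pi)+\ln\frac{\Gamma(1/2)\Gamma(n+1)}{\delta\,\Gamma(n+1/2)}\big)$. With probability at least $1-\delta$, for all $\rho$ with $\varepsilon<\frac12$,*

$$|L(G_\rho)-L_n(G_\rho)|\le\frac{\sqrt{2\varepsilon\,\mathbb E_\rho[\hat V(h)]}+2\varepsilon}{1-2\varepsilon}.$$

### 2.3 Talagrand's bound

**Theorem 2** (Bousquet [6]). *Consider one class with losses in $[0,1]$. Let $D=\mathbb E\sup_h(L(h)-L_n(h))$ and $\sigma^2=\sup_hV(h)$. With probability at least $1-\delta$, for all $h$,*

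$$L(h)\le L_n(h)+D+\sqrt{\frac{2(\sigma^2+2D)\ln(1/\delta)}{n}}+\frac{\ln(1/\delta)}{3n}.$$

Klein and Rio [7] treat non-identical distributions. Marchina [8] obtains Cramér's exponent for bounded classes, up to a corrective term. For unbounded classes, Adamczak [9] imposes a condition on the envelope, Panchenko [10] normalizes by a supremum of quadratic sums involving a ghost sample, and Eshima et al. [11] treat nonnegative losses with bounded second moments.

For bounded losses, localization gives bounds with hypothesis-dependent variances [12–14], and KL terms have been combined with chaining and Rademacher complexities [15, 16]. Such arguments can produce bounds of a shape similar to Theorems 4 and 6, but they do not preserve the single-hypothesis exponent.

Our complexity term belongs to the family of maximum discrepancy [18], permutational Rademacher complexity [19] and bootstrap complexities [20]. These are usually justified by proving that they concentrate around their expectations. We do not use such concentration, and in our generality it fails (Section 5.1).

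## 3 Main Results

### 3.1 Chernoff's bound for suprema

Fix an integer $m$ with $1\le m\le\lfloor n/2\rfloor$. Draw $K$ uniformly from $\{m,\dots,n-1\}$, and then draw $I$ uniformly among the subsets of $\{1,\dots,n\}$ of size $\min(K,\lfloor n/2\rfloor)$. We write $\mathbb E_I$ for the expectation over this split with the sample held fixed. For real functions $g_h$ and real constants $b_h$ define

$$Q(g,b)=\mathbb E_I\sup_h\big[b_h+P_Ig_h-P_{I^c}g_h\big].$$

This quantity is computed from the sample. It does not change if a constant is added to any $g_h$.

**Theorem 3.** *Let $(g_h)$ be any countable family of real functions, and let $a_h,b_h$ be real constants that do not depend on the i.i.d. sample $S$. Put*

$$X=\sup_h\big[b_h+P_ng_h-a_h\big]-Q(g,b),$$

*with $X=-\infty$ when $Q(g,b)=\infty$. For every nondecreasing convex $\varphi:\mathbb R\to[0,\infty)$, extended to $\pm\infty$ by limits,*

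$$\mathbb E\,\varphi\big((n-m)X\big)\le\sup\ \mathbb E\,\varphi\Big(\sum_{i=m+1}^n\big(g_{h_i}(Z_i)-a_{h_i}\big)\Big), \tag{2}$$

*where the supremum is over rules in which $h_i$ is a finitely valued function of $Z_1,\dots,Z_{i-1}$. In particular, if $a_h\ge\ln Pe^{g_h}$ for all $h$, then*

$$\mathbb E\,e^{(n-m)X}\le1. \tag{3}$$

To see what this gives, let $Q=Q(g,0)$ and $\Lambda(\lambda)=\sup_h\ln Pe^{\lambda(g_h-Pg_h)}$. Apply (3) to the functions $\lambda(g_h-Pg_h)$, with $a_h=\Lambda(\lambda)$ and $b_h=0$. Markov's inequality yields

$$\mathbb P\Big(\sup_h(P_n-P)g_h>Q+u\Big)\le\exp\Big(-(n-m)\sup_{\lambda>0}\big(\lambda u-\Lambda(\lambda)\big)\Big). \tag{4}$$

For $m=1$ this is Chernoff's bound with one observation removed. The exponent involves only one-dimensional marginals.

Exponential moments are not essential. If the functions merely have variances at most $\sigma^2$, then (2) with $a_h=Pg_h$ and $\varphi(x)=x_+^2$ bounds the same probability by $\sigma^2/((n-m)u^2)$ for $u>0$.

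The parameter $m$ trades the exponent against the use of unbalanced splits. For $m=\lfloor n/2\rfloor$ the term $Q$ is the permutational Rademacher complexity [19]. For every $m$, if $\mathbb E\sup_h|(P_k-P)g_h|\le A/\sqrt k$ for all sample sizes $k\le n$, then

$$\mathbb E\,Q\le A\,\mathbb E_I\big[|I|^{-1/2}+|I^c|^{-1/2}\big]\le\frac{5A}{\sqrt{n-1}}. \tag{5}$$

The last step uses $|I|^{-1/2}\le K^{-1/2}+\lfloor n/2\rfloor^{-1/2}$, $\mathbb E K^{-1/2}\le2/\sqrt{n-1}$ and $|I^c|\ge n/2$. For classes whose complexity decays like $1/k$, the choice $m=1$ can cost a logarithmic factor.

### 3.2 PAC-Bayes-Empirical-Bernstein bound for suprema

Let $\Delta:\mathcal H\to[0,\infty)$ be any penalty chosen before seeing the sample. The choice $\Delta=0$ is allowed, and other choices let the complexity vary within a class. For $h\in\mathcal H_\theta$ define

$$R(h)=\Delta(h)+\mathbb E_I\sup_{h'\in\mathcal H_\theta}\big[(P_{I^c}-P_I)\ell_{h'}-\Delta(h')\big],$$

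$$R'(h)=\Delta(h)+\mathbb E_I\sup_{h'\in\mathcal H_\theta,\ y\in[0,1]}\big[(P_{I^c}-P_I)(\ell_{h'}-y)^2-\Delta(h')\big].$$

Both are nonnegative, because $\mathbb E_IP_I=\mathbb E_IP_{I^c}=P_n$.

**Theorem 4.** *Let the losses lie in $[0,1]$ and put $\varepsilon=C(\rho)/(n-m)$. With probability at least $1-\delta$, for all $\rho$ simultaneously,*

$$L(G_\rho)\le L_n(G_\rho)+\mathbb E_\rho[R(h)]+\sqrt{2\varepsilon\,\mathbb E_\rho\big[\hat V(h)+R'(h)\big]}+\varepsilon. \tag{6}$$

Every term on the right of (6) is determined by the sample. With one class and a point mass $\rho$, it is a counterpart of Theorem 2 in which $\hat V(h)$ replaces $\sup_hV(h)$. With several classes, KL is paid for choosing the class and $R$ is paid for choosing within it.

With singleton classes, $R=0$ and $R'=\mathbb E_I|(P_{I^c}-P_I)\ell_h|$. Let $V_n=\frac n{n-1}\hat V$ be the unbiased sample variance. Given $|I|$, the second moment of $(P_{I^c}-P_I)\ell_h$ is $V_n(h)(|I|^{-1}+|I^c|^{-1})$. As in (5), this gives $R'\le5\sqrt{V_n/(n-1)}$. For $m=1$, inequality (6) therefore implies

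$$L(G_\rho)\le L_n(G_\rho)+\sqrt{2\varepsilon\,\mathbb E_\rho[V_n(h)]}+\varepsilon+4\sqrt{\frac{\varepsilon}{n-1}},$$

which is an inequality of the type proved in [1] and [4].

### 3.3 Bounds with expected complexity

The next theorem concerns a family of fair bets. In round $i$, bettor $h$ multiplies its capital by $1+f_{h,i}(Z_i)$.

**Theorem 5.** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed, and let $\lambda\in(0,1)$. Let $(f_{h,i})$ be a countable family of integrable functions with $\mathbb Ef_{h,i}(Z_i)=0$ and $f_{h,i}\ge-\lambda$. For all real constants $b_h$,*

$$\ln\mathbb E\sup_h\ e^{b_h}\prod_{i=1}^n\big(1+f_{h,i}(Z_i)\big)\ \le\ \mathbb E\sup_h\Big[b_h+\frac1{1-\lambda}\sum_{i=1}^nf_{h,i}(Z_i)\Big]. \tag{7}$$

*The factor $1/(1-\lambda)$ cannot be replaced by a smaller nonnegative number.*

No upper bound or variance appears in (7). Its Gaussian analogue is the inequality of McMullen [24] and Vitale [25]: for a standard Gaussian vector $\xi$,

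$$\ln\mathbb E\sup_te^{\langle t,\xi\rangle-\|t\|^2/2}\le\mathbb E\sup_t\langle t,\xi\rangle .$$

Mourtada [26] explains its role in universal coding.

**Theorem 6.** *Let $S$ be i.i.d. and let the losses lie in $[0,1]$. Let $\Delta:\mathcal H\to[0,\infty)$ be independent of the sample and satisfy*

$$\mathbb E\sup_{h\in\mathcal H_\theta}\big[L(h)-L_n(h)-\Delta(h)\big]\le0\qquad\text{for every }\theta. \tag{8}$$

*Put $\varepsilon=C(\rho)/n$. With probability at least $1-\delta$, for all $\rho$ simultaneously,*

$$L(G_\rho)\le L_n(G_\rho)+\mathbb E_\rho[\Delta(h)]+\sqrt{2\varepsilon\,\mathbb E_\rho\big[\hat V(h)+4\Delta(h)\big]}+2\varepsilon. \tag{9}$$

Condition (8) holds when $\Delta$ is the expected supremum of the class. It also admits localized penalties, and $\Delta$ may depend on $P$. In (9), the coefficient of the main complexity term is one, and $\sqrt2$ is the constant of Bernstein's inequality with known variance.

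## 4 Proofs

The proof of Theorem 3 combines three classical devices: testing the worst hypothesis on independent data, as in symmetrization [17]; progressive validation [21]; and Hoeffding's averaging over permutations [22]. It is also related to the derivation of martingale tail bounds from worst-case regret bounds by Rakhlin and Sridharan [23]. Here the data arrive in random order, and the resulting complexity depends only on the sample.

*Proof of Theorem 3.* Take a nonempty finite set $F$ of indices. Define $X_F$ like $X$, restricting the first supremum to $F$ but leaving $Q(g,b)$ unchanged. For each nonempty $I$, let $h_I$ be the first maximizer in $F$ of $b_h+P_Ig_h-a_h$. It depends only on the points indexed by $I$. Since $\mathbb E_IP_I=P_n$,

$$\begin{aligned}\max_{h\in F}\,[b_h+P_ng_h-a_h]&\le\mathbb E_I\big[b_{h_I}+P_Ig_{h_I}-a_{h_I}\big]\\&\le Q(g,b)+\mathbb E_I\big[P_{I^c}g_{h_I}-a_{h_I}\big].\end{aligned} \tag{10}$$

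For a permutation $\tau$ of $\{1,\dots,n\}$ and $i>m$, put $k_i=\min(i-1,\lfloor n/2\rfloor)$ and $I_i=\{\tau(1),\dots,\tau(k_i)\}$. Define

$$M_\tau=\sum_{i=m+1}^n\big(g_{h_{I_i}}(Z_{\tau(i)})-a_{h_{I_i}}\big).$$

If $\tau$ is uniformly random, then $I_i$ is a uniform subset of size $k_i$. Given $I_i$, the index $\tau(i)$ is uniform on its complement. Hence

$$\frac1{n!}\sum_\tau M_\tau=(n-m)\,\mathbb E_I\big[P_{I^c}g_{h_I}-a_{h_I}\big].$$

By (10), monotonicity and Jensen's inequality,

$$\varphi\big((n-m)X_F\big)\le\frac1{n!}\sum_\tau\varphi(M_\tau).$$

Every $M_\tau$ has the law of $M_{\mathrm{id}}$, which is one of the sums in (2). This proves (2) for $X_F$. Monotone convergence as $F$ increases proves it for $X$.

If $a_h\ge\ln Pe^{g_h}$, each factor $\exp(g_{h_i}(Z_i)-a_{h_i})$ has conditional mean at most one given the past. Taking $\varphi=\exp$ gives (3). $\square$

Theorems 4 and 6 use a common lemma for tuning $\lambda$ and choosing the class. The geometric grid follows [1].

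**Lemma 1.** *For each $h$, let $\Phi_h:[0,1)\to\mathbb R$ be a sample-dependent concave function with $\Phi_h(0)=0$ and $\Phi_h(\lambda)\le n\lambda$. Suppose that $\mathbb E\sup_{h\in\mathcal H_\theta}e^{\Phi_h(\lambda)}\le1$ for all $\theta$ and $\lambda$. Let $J(h)=\sup_\lambda\Phi_h(\lambda)$. With probability at least $1-\delta$, we have $\mathbb E_\rho[J(h)]\le C(\rho)$ for all $\rho$.*

*Proof.* Let $N=\nu-3$ and $\lambda_j=c^{-j}$ for $j=1,\dots,N$, so that $\lambda_N\le1/n$. If $\lambda<\lambda_N$, then $\Phi_h(\lambda)\le1$. Otherwise $\lambda_j\le\lambda<c\lambda_j$ for some $j$. If in addition $\Phi_h(\lambda)\ge0$, concavity gives

$$\Phi_h(\lambda_j)\ge\frac{\lambda_j}{\lambda}\Phi_h(\lambda)\ge\frac{\Phi_h(\lambda)}c.$$

Thus $J_\theta=\sup_{h\in\mathcal H_\theta}J(h)$ satisfies

$$e^{J_\theta/c}\le e+\sum_{j=1}^N\sup_{h\in\mathcal H_\theta}e^{\Phi_h(\lambda_j)},$$

and so $\mathbb Ee^{J_\theta/c}\le\nu$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi[e^{J_\theta/c}]\le\nu/\delta$ with probability at least $1-\delta$. The Donsker–Varadhan inequality

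$$\mathbb E_{\bar\rho}[J_\theta/c]\le\mathrm{KL}(\bar\rho\|\pi)+\ln\mathbb E_\pi[e^{J_\theta/c}]$$

completes the proof. $\square$

*Proof of Theorem 4.* Fix $\theta$ and $\lambda\in(0,1)$. For $h\in\mathcal H_\theta$ and $y\in[0,1]$ take

$$g_{h,y}=-\lambda\ell_h-\psi(\lambda)(\ell_h-y)^2,\qquad a_{h,y}=-\lambda L(h),\qquad b_{h,y}=-(\lambda+\psi(\lambda))\Delta(h).$$

As in [28], inequality (1) with $u=y-\ell_h$ gives

$$Pe^{g_{h,y}}\le e^{-\lambda y}\big(1+\lambda(y-L(h))\big)\le e^{a_{h,y}},$$

so (3) applies. Split the supremum in $Q(g,b)$ into its linear and quadratic parts. For every $h\in\mathcal H_\theta$ this gives

$$Q(g,b)\le\lambda\big(R(h)-\Delta(h)\big)+\psi(\lambda)\big(R'(h)-\Delta(h)\big).$$

Write $d=L(h)-L_n(h)$ and $v=\hat V(h)+R'(h)$. Choosing $y=L_n(h)$ in the definition of $X$, we obtain

$$(n-m)X\ \ge\ \Phi_h(\lambda):=(n-m)\big[\lambda(d-R(h))-\psi(\lambda)v\big].$$

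Since $d\le1$, $R(h)\ge0$ and $v\ge0$, these functions satisfy the assumptions of Lemma 1.

Let $j=J(h)/(n-m)$. For $s>0$ take $\lambda=s/(1+s)$. By (1),

$$d-R(h)\le\frac j\lambda+\frac{\lambda v}{2(1-\lambda)}=j+\frac js+\frac{sv}2.$$

The infimum over $s$ is $j+\sqrt{2jv}$. Average over $\rho$, apply the Cauchy–Schwarz inequality, and use $\mathbb E_\rho[j]\le\varepsilon$ from Lemma 1. $\square$

*Proof of Theorem 5.* By monotone convergence we may assume that the family is finite. Let $\alpha=1/(1-\lambda)$.

*One variable.* Let $n=1$ and $W=\max_h(b_h+\alpha f_h)$. Adding the same constant to all $b_h$ changes both sides equally, so assume $\mathbb EW=0$. Then $b_h\le0$ for every $h$. Put

$$w=W/\alpha,\qquad\beta_h=-b_h/\alpha,\qquad\beta=\min_h\beta_h\ge0.$$

For every $h$ we have $f_h\le w+\beta_h$. In particular $w+\beta\ge-\lambda$. The function $s\mapsto e^{-\alpha s}(1+w+s)$ has derivative $e^{-\alpha s}(1-\alpha(1+w+s))$, which is therefore nonpositive for $s\ge\beta$. It follows that

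$$\max_he^{b_h}(1+f_h)\le\max_he^{-\alpha\beta_h}(1+w+\beta_h)\le e^{-\alpha\beta}(1+w+\beta).$$

The right side has mean $e^{-\alpha\beta}(1+\beta)\le1$, which proves (7) for $n=1$.

*Induction.* Write $\mathbb E_n$ for integration over $Z_n$ and $\mathbb E_{<n}$ for integration over the other variables. Put

$$H=\max_h\Big[b_h+\sum_{i<n}\ln\big(1+f_{h,i}(Z_i)\big)+\alpha f_{h,n}(Z_n)\Big],\qquad B=\ln\mathbb E_{<n}e^{H}.$$

Both are integrable, because the family is finite. Apply the one-variable case to $Z_n$, conditionally on the other variables. It shows that the left side of (7) is at most $\ln\mathbb E_{<n}e^{\mathbb E_nH}$. By Jensen's inequality,

$$\mathbb E_{<n}e^{\mathbb E_n(H-B)}\le\mathbb E_n\mathbb E_{<n}e^{H-B}=1,$$

so the left side of (7) is at most $\mathbb E_nB$. For fixed $Z_n$, bound $B$ by the induction hypothesis with constants $b_h+\alpha f_{h,n}(Z_n)$. Integrating over $Z_n$ gives (7).

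*Optimality.* Let $0\le\alpha'<\alpha$ and $n=1$, and let $f=\pm\lambda$ with equal probabilities. For small $s>0$ consider two bettors,

$$(b_1,f_1)=(0,f),\qquad(b_2,f_2)=\big(-\alpha's\lambda,\ (1-s)f\big).$$

Then $b_2+\alpha'f_2\le\alpha'f$ everywhere, so the right side of (7) with factor $\alpha'$ is zero. On the event $f=-\lambda$, the second bettor has wealth $e^{-\alpha's\lambda}(1-\lambda+s\lambda)$, which exceeds $1-\lambda$ for small $s$. Hence the left side is positive. $\square$

*Proof of Theorem 6.* Apply Theorem 5 with $f_{h,i}=\lambda(L(h)-\ell_h)$ and $b_h=-n\lambda\Delta(h)/(1-\lambda)$. By (8), the right side of (7) is nonpositive. Therefore Lemma 1 applies to

$$\Phi_h(\lambda)=\sum_{i=1}^n\ln\big(1+\lambda(L(h)-\ell_h(Z_i))\big)-\frac{n\lambda\Delta(h)}{1-\lambda}.$$

Fix $h$ and write $d=L-L_n$, $j=J(h)/n$ and $v=\hat V+4\Delta$. We claim that

$$d\le\Delta+\sqrt{2jv}+2j.$$

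This is clear if $d\le0$. Otherwise, for $\eta\in(0,\frac12)$ take $\lambda=\eta/(1-\eta d)$, which lies in $(0,1)$. Then

$$1+\lambda(L-\ell_h)=\frac{1+\eta(L_n-\ell_h)}{1-\eta d},\qquad\frac\lambda{1-\lambda}=\frac{\eta}{1-\eta(1+d)}\le\eta+\frac{2\eta^2}{1-2\eta}.$$

Using (1) and $-\ln(1-\eta d)\ge\eta d$, we get

$$j\ge\eta d-\psi(\eta)\hat V-\eta\Delta-\frac{2\eta^2\Delta}{1-2\eta}\ge\eta(d-\Delta)-\frac{\eta^2v}{2(1-2\eta)}.$$

With $\eta=s/(1+2s)$ this reads $d-\Delta\le2j+j/s+sv/2$. Taking the infimum over $s>0$ proves the claim. Average over $\rho$ as in the proof of Theorem 4. $\square$

## 5 Examples

### 5.1 The complexity term has to be random

Let $P$ be uniform on $[0,1]$. Fix $\sigma>0$ and any integrable $F:[0,1]\to[0,\infty)$. Consider the functions

$$g=F\,\mathbf 1_{A\cap\{F\le M\}},$$

where $M$ is a positive integer and $A$ is a finite union of intervals with rational endpoints. Keep those that satisfy $\ln Pe^{\lambda(g-Pg)}\le\lambda^2\sigma^2/2$ for all $\lambda$.

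For each $M$, this condition holds whenever $A$ has small enough measure. Indeed, $g/M$ is dominated in convex order by a Bernoulli variable with the same mean, whose sub-Gaussian constant tends to zero with that mean [29].

The sample points are almost surely distinct, so an arbitrarily small $A$ can select any subset of them. Hence, almost surely,

$$\sup_g(P_n-P)g=P_nF,\qquad Q=\mathbb E_IP_IF=P_nF.$$

Every function in the class is $\sigma$-sub-Gaussian, yet the supremum has the tails of $P_nF$, which may be polynomial. Thus (4) is false in general if $Q$ is replaced by any finite deterministic quantity, such as a multiple of the expected supremum. Taking $F=1$ and letting $\sigma\to0$ also shows that $Q$ cannot be multiplied by a constant smaller than one.

### 5.2 Unbounded observations

Let $Z$ be an integrable random element of a separable Banach space. Suppose only that $u(Z)$ is $\sigma$-sub-Gaussian for every linear functional $u$ of norm at most one. Write $\bar Z_I$ for the mean over $I$, and apply (4) with $m=1$ to a countable norming set. With probability at least $1-\delta$,

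$$\|\bar Z-\mathbb EZ\|\le\mathbb E_I\|\bar Z_I-\bar Z_{I^c}\|+\sigma\sqrt{\frac{2\ln(1/\delta)}{n-1}}.$$

No smoothness of the norm is needed, and no tail condition on $\|Z\|$ beyond integrability.

Next let $Y_h\ge0$ be integrable rewards, such as the importance-weighted rewards of a policy $h$. Fix $\lambda>0$ and take $g_h=\ln(1+\lambda Y_h)$, $a_h=\lambda PY_h$ and $b_h=0$. By (3) and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, with probability at least $1-\delta$, for all $h$,

$$PY_h\ge P_nY_h-\frac\lambda2P_nY_h^2-\frac{Q(g,0)}\lambda-\frac{\ln(1/\delta)}{\lambda(n-m)}.$$

The logarithmic transform is the one used by Sakhi et al. [30] for single policies and PAC-Bayesian posteriors. Here it covers any countable policy class, with an empirical complexity and no bound on the weights or their variances.

### 5.3 A PAC-Bayesian bound on the variance

The central step of [1] is a bound on $\mathbb E_\rho[V(h)]$. Since $V(h)=\min_yP(\ell_h-y)^2$, this is itself a question about a family of averages. For losses in $[0,1]$, assign to each $h$ the class of losses $(\ell_h-y)^2$, $y\in[0,1]$, and put

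$$\Delta(h,y)=\tfrac12(y-L(h))^2+\frac{2V(h)}n.$$

Condition (8) holds because

$$(P-P_n)(\ell_h-y)^2=(P-P_n)(\ell_h-L)^2+2(y-L)(L_n-L).$$

The first term has mean zero. The second is at most $\frac12(y-L)^2+2(L_n-L)^2$, and $\mathbb E(L_n-L)^2=V/n$.

Apply Theorem 6 with $y=L_n(h)$. Let $\hat W(h)$ be the empirical variance of $(\ell_h-L_n(h))^2$, and let $T=\mathbb E_\rho[(L-L_n)^2]$. Since $V\le\frac14$,

$$\mathbb E_\rho[V]+\frac T2\le\mathbb E_\rho[\hat V]+\frac1{2n}+\sqrt{2\varepsilon\Big(\mathbb E_\rho[\hat W]+2T+\frac2n\Big)}+2\varepsilon.$$

Now use $2\sqrt{\varepsilon T}\le T/2+2\varepsilon$ and $\varepsilon\ge1/n$. With probability at least $1-\delta$, for all $\rho$,

$$\mathbb E_\rho[V(h)]\le\mathbb E_\rho[\hat V(h)]+\sqrt{2\varepsilon\,\mathbb E_\rho[\hat W(h)]}+7\varepsilon.$$

Theorem 3 of [1] has the empirical variance under the square root. Here it is replaced by $\hat W\le\hat V$, which can be smaller by an arbitrarily large factor, at the price of a larger constant in the last term. This is a PAC-Bayesian analogue of the fourth-moment bounds of Martinez-Taboada and Ramdas [31].

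## 6 Conclusions and future work

For i.i.d. data, a supremum of averages minus an observable complexity obeys the Chernoff bounds of its individual members, with one observation removed. This holds for unbounded classes, including ones whose supremum has polynomial tails. For losses in $[0,1]$ it gives a fully empirical bound that combines the KL term of PAC-Bayesian analysis, the geometry of the class, and the empirical variance of the selected predictor.

Two questions remain open. The first is whether balanced splits alone can give the exponent $n-1$ in (3). Our proof gives them only $\lceil n/2\rceil$. The second is computational. Evaluating $Q$ requires optimizing over the class and averaging over splits, and we have not studied how to do this efficiently.
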